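# Equality Constraints That Admit Local Fritz John Type Duality in Nondifferentiable Continuous Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which equality constraints $h(t,x,\dot x)=0$ allow weak duality between a nondifferentiable continuous program and its Fritz John type dual. Duality is required locally in time, state and velocity, for all intervals and fixed end points. The data are smooth, the objective satisfies the strict Legendre condition, the $k<n$ equality constraints have full rank in the velocity, and the inequality constraints are inactive. We show that duality forces $h$ to be affine in the velocity up to third order terms. For affine $h$, and under a constant rank condition valid on an open dense set, we find a necessary and sufficient criterion which does not involve the objective. Generic constraints affine in the velocity satisfy it exactly when $k\le n/2$, and generic control systems exactly when $k\le 2n/3$. Under uniform Legendre bounds and a connectedness assumption, duality at all speeds forces the constraints to be linear and controllable in suitable local coordinates on an open dense set.

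**Key words:** Fritz John type duality; Continuous programming; Nonholonomic constraints; Linearization; Natural boundary conditions

## 1. INTRODUCTION

A duality theorem asserts more than the sufficiency of optimality conditions, because it compares feasible points with stationary points that may be infeasible. Weir and Mond [1] built a dual from the Fritz John conditions. Duality for variational problems goes back to Mond and Hanson [2], and Chandra *et al.* [3] admitted a square root term in the objective. Husain *et al.* [4] combined these ideas and included equality constraints. Their hypotheses are of generalized convexity type and are offered only as sufficient. Since the multiplier of an equality has neither a sign nor a bound, it is natural to ask which equality constraints permit such a theorem under any hypotheses at all.

The closest earlier results known to us are of three kinds. Martin [5] characterized Wolfe weak duality in nonlinear programming by a form of invexity, and Arana-Jiménez *et al.* [6] did the same for the optimality of Fritz John points in control problems. These characterizations assert the existence of a kernel and do not identify the constraints. Polyak [7] obtained duality for nonconvex problems in a small ball whose radius depends on a surjectivity constant. That constant degenerates on short intervals, an effect studied for reachable sets by Gusev and Osipov [8]. Finally, short pieces of a normal extremal are optimal under standard hypotheses [9, 10], but their length depends on the multiplier.

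In this paper we give an explicit necessary and sufficient criterion for local duality, under the assumptions of Section 2, for constraints affine in the velocity at regular points (Theorem 2). Any constraint admitting duality agrees to second order with an affine one (Theorem 1). We deduce the thresholds $n/2$ and $2n/3$ for generic constraints, and a linearization theorem when all speeds are allowed (Theorem 3). Natural boundary values and nonlinear programs are then treated for comparison. We make no claim about a single fixed interval with fixed end points.

Several of our tools have classical models. The index argument follows the usual derivation of Goh's condition [9, 11]. The matrices $S_j$ below are those of Silverman and Meadows [12], and the weighted scaling in time is akin to that in [13]. Linearizability itself was characterized through Lie brackets by Jakubczyk and Respondek [14].

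## 2. STATEMENT OF THE PROBLEMS AND PRELIMINARIES

We write $p$ for the velocity argument and $D=d/dt$. The pair of problems from [4] is the following.

**(CEP):** Minimize
$$J(x)=\int_a^b\{f(t,x,\dot x)+(x^TB(t)x)^{1/2}\}\,dt$$
subject to
$$x(a)=\alpha,\quad x(b)=\beta,\quad g(t,x,\dot x)\le0,\quad h(t,x,\dot x)=0.$$

**(F$_r$CED):** Maximize
$$J^*(u,w)=\int_a^b\{f(t,u,\dot u)+u^TB(t)w\}\,dt$$
subject to $u(a)=\alpha$, $u(b)=\beta$ and, along $u$,
$$D\lambda=r(f_x+Bw)+g_x^Ty+h_x^Tz,\qquad \lambda:=rf_p+g_p^Ty+h_p^Tz,\tag{1}$$
$$\int_a^b y^Tg\,dt\ge0,\qquad\int_a^b z^Th\,dt\ge0,\tag{2}$$
$$w^TBw\le1,\qquad(r,y(t))\ge0,\qquad(r,y(t),z(t))\ne0.\tag{3}$$

Here $f,g,h,B$ are $C^\infty$, $B(t)$ is positive semidefinite, and $h$ has $k$ components, $1\le k<n$. The arcs $x,u$ are piecewise $C^1$ with values in $R^n$, and $y,z,w$ are piecewise continuous. The momentum $\lambda$ is continuous and piecewise $C^1$. An arc *lies in* $W\subset R^{1+2n}$ if all its points $(t,x(t),\dot x(t\pm))$ do.

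**Definition.** *Duality holds in* an open set $W$ if $J(x)\ge J^*(u,w)$ for all $a,b,\alpha,\beta$ and all feasible points of the two problems whose arcs lie in $W$. It holds *near* $q$ if it holds in a neighbourhood of $q$.

Through Section 4 we assume:

**(A)** In $W$, $f_{pp}$ is positive definite, $\operatorname{rank}h_p=k$, and $g<0$.

Then (2) gives $y=0$, and $g$ may be omitted. The set $M=\{h=0\}\cap W$ is a manifold, and its projection to $(t,x)$ is a submersion.

Convexity alone does not give duality. Take $n=2$, $f=|x|^2+|p|^2$, $g=f-1$, $h=p_1$, $B=0$ and $\alpha=\beta=0$. Every $u$ with these end points is dual feasible with $(r,y,z)=(0,0,1)$, so the dual is unbounded. Thus Theorem 2 of [4] needs a hypothesis excluding such multipliers.

Consider now an affine constraint $\bar h=A(t,x)p+c(t,x)$, where $A$ has rank $k$ and columns $A_i$. For $\zeta\in R^k$ put
$$\Omega(\zeta)_{ij}=\zeta^T(\partial_iA_j-\partial_jA_i),\qquad\omega(\zeta)_i=\zeta^T(\partial_ic-\partial_tA_i).$$
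Let $E[L]=L_x-DL_p$ denote the Euler expression. For an arc $u$ and a function $\zeta(t)$,
$$E[\zeta^T\bar h](u)=\Omega(\zeta)\dot u+\omega(\zeta)-A^T\dot\zeta.\tag{4}$$

Fix a smooth field of feasible velocities $\pi(t,x)$, so that $A\pi+c=0$. Define matrices $S_1(t,x)$ and $\Gamma(t,x)$ by
$$\Omega(\zeta)\pi+\omega(\zeta)=S_1\zeta+A^T\Gamma\zeta,\qquad AS_1=0.$$
With $\partial_v$ the derivative in $x$ along $v$, put
$$S_{j+1}=\partial_tS_j+\partial_\pi S_j+S_j\Gamma,\qquad K_j=\bigcap_{i\le j}\ker S_i,$$
$$P(\zeta)v=(\partial_vS_1)\zeta+A^T(\partial_v\Gamma)\zeta.$$
Our criterion consists of three conditions:

**(H$_1$)** $\Omega(\zeta)=0$ for all $\zeta\in K_1$.

**(H$_2$)** $P(\zeta)=0$ for all $\zeta\in K_2$.

**(H$_3$)** $K_k=\{0\}$.

A point $(t,x)$ is *regular* if $K_1,\dots,K_k$ have constant dimension near it. By semicontinuity of rank, the regular points form an open dense set.

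Formula (4) can be rewritten as
$$E[\zeta^T\bar h](u)=S_1\zeta+\Omega(\zeta)(\dot u-\pi)-A^T(\dot\zeta-\Gamma\zeta).\tag{5}$$
Hence the second variation of $\int\zeta^T\bar h\,dt$ at any arc $u$, in a direction $v$ vanishing at the ends, is
$$\int_a^b v^T\{\Omega(\zeta)\dot v+P(\zeta)v+\mathcal Rv\}\,dt,\tag{6}$$
where
$$\mathcal Rv=(\partial_v\Omega)(\zeta)(\dot u-\pi)-\Omega(\zeta)\partial_v\pi-(\partial_vA)^T(\dot\zeta-\Gamma\zeta).$$

## 3. NECESSARY CONDITIONS FOR DUALITY

Let $V_B$ be the union of $\{(t,x):x^TBx>0\}$ and the interior of its complement. This set is open and dense, and the square root term is smooth on it. Take $w=u/(u^TBu)^{1/2}$ on the first part and $w=0$ on the second. Then $J^*(u,w)=J(u)$, and $Bw$ is the gradient of the square root term. In Lemmas 1–4 we work over $V_B$, so we may absorb this term into $f$ and take $B=0$.

Call an arc *abnormal* if $E[z^Th]=0$ along it for some continuous, nowhere zero $z$. A feasible abnormal arc is dual feasible with $r=0$.

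**Lemma 1.** *Suppose that duality holds in $W$, and that a nonempty open set $O\subset M$ is open in the zero set of an affine constraint of rank $k$. Then some $C^1$ arc in $O$ is not abnormal.*

*Proof.* Otherwise duality shows that all $C^1$ arcs in $O$ with the same end points have the same cost.

Split $x=(\xi,\eta)\in R^k\times R^{n-k}$ so that, locally, the constraint expresses $\dot\xi$ as an affine function of $\dot\eta$. On a short interval, the arcs in $O$ with a given initial point are parametrized by an open set of functions $\eta\in C^1$. Choose $\eta$ at which the map $\eta\mapsto x(b)$ has maximal rank. By the constant rank theorem, $J$ is a continuous function of $x(b)$ on a neighbourhood of $\eta$.

Put $\eta^N=\eta+\delta N^{-1}\sin(N(t-a))e$, with $e\ne0$ and $\delta$ small. Since the equation is affine in $\dot\eta$, the corresponding arcs satisfy $x^N\to x$ uniformly. Hence $J(x^N)\to J(x)$. But $\dot x^N=\dot x+\delta\cos(N(t-a))v(t)+o(1)$ with $v(t)\ne0$, so strict convexity in $p$ gives $\lim J(x^N)>J(x)$. □

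Call $(q,z)\in M\times R^k$ *nondegenerate* if the form $(f+z^Th)_{pp}(q)$ is nondegenerate on $\ker h_p$. Near such data, and for small smooth $v$, the system
$$E[f+z^Th](u)=0,\qquad D\,h(t,u+v,\dot u+\dot v)=0\tag{7}$$
can be solved for $(\ddot u,\dot z)$. An *extremal* will mean a solution $(u,z)$ with $v=0$ which consists of nondegenerate data. In particular its arc is feasible. Let $Q$ be the second variation of $\int(f+z^Th)\,dt$ at $u$, with $z$ fixed.

Let $v$ range over a neighbourhood of zero in a finite dimensional subspace of $C_c^\infty(a,b)$. The solution $(u_v,z_v)$ of (7) with the initial data of $(u,z)$ is smooth in $v$. The arc $u_v+v$ is feasible and has the same end points as $u_v$. Put
$$\Delta(v)=J(u_v+v)-J(u_v),\qquad G(v)=\int_a^b z_v^Th(t,u_v,\dot u_v)\,dt.$$
Stationarity of $u_v$ gives
$$\Delta(v)-G(v)=\tfrac12Q(v)+O(|v|^3),\tag{8}$$
and duality gives
$$G(v)\ge0\ \Longrightarrow\ \Delta(v)\ge0.\tag{9}$$

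**Lemma 2.** *If duality holds in $W$, then $E[f](u)\ne0$ at the initial time for a dense set of nondegenerate initial data.*

*Proof.* Suppose that this quantity vanishes on an open set $O\times O'\subset M\times R^k$. Fix $q\in O$, with time coordinate $a$, and let $u$ solve $E[f]=0$ with initial data $q$. For each initial multiplier in $O'$, the arc of the extremal coincides with $u$ near $a$. By linearity, every $\zeta\in R^k$ is therefore the initial value of a solution of
$$E[\zeta^Th](u)=0.\tag{10}$$

We claim that $H=(\zeta^Th)_{pp}(q)$ vanishes on $\ker h_p$. Suppose that $H(\nu_0,\nu_0)\ne0$ with $h_p\nu_0=0$. Use the norm $|\cdot|_f$ defined by $f_{pp}(q)$, and fix $0\ne e\in R^k$. For large $|\kappa|$ the datum $(q,\kappa\zeta)$ is nondegenerate. Let $\nu_1$ be the normalized solution of
$$h_p\nu=e,\qquad(f_{pp}+\kappa H)\nu\in\operatorname{range}h_p^T.$$
Then $H(\nu_1,\nu_1)$ is a bounded rational function of $\kappa$, so it has the same limit $\mu$ at $\pm\infty$. Scale $\nu_0$ so that $|\nu_0|_f<1$ and $H(\nu_0,\nu_0)+\mu\ne0$. We can then fix $\kappa$ with
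$$\kappa\{H(\nu_0,\nu_0)+H(\nu_1,\nu_1)\}<-2.$$

Apply (7) to the extremal $(u,\kappa\zeta(t))$ on $[a,a+\tau]$. Take $v=\tau\chi((t-a)/\tau)(\nu_0+\nu_1)$, where $\chi\in C_c^\infty(0,1)$ and $\int\chi'^2=1$. Write $u_{\varepsilon v}=u-\varepsilon v_1+O(\varepsilon^2)$.

The relations $\lambda=f_p+h_p^Tz$ and $h(t,u+v,\dot u+\dot v)=0$ determine $(\dot u,z)$ smoothly from $(t,u,\lambda,v,\dot v)$. The variations of $u$ and $\lambda$ thus solve a first order system with bounded coefficients, bounded forcing and zero initial values, so they are $O(\tau)$. Linearizing the two relations then gives $\dot v_1=\chi'\nu_1+O(\tau)$. Since $J'(u)v=0$,
$$\begin{aligned}\Delta(\varepsilon v)&=\varepsilon^2\{\tfrac12J''(v,v)-J''(v_1,v)\}+O(\varepsilon^3)\\&=\tfrac12\varepsilon^2\tau\{|\nu_0|_f^2-1+O(\tau)\}+O(\varepsilon^3).\end{aligned}$$
The vectors $\nu_0,\nu_1$ are orthogonal for $f_{pp}+\kappa H$, so (8) yields
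$$G(\varepsilon v)=\tfrac12\varepsilon^2\tau\{-2-\kappa H(\nu_0,\nu_0)-\kappa H(\nu_1,\nu_1)+O(\tau)\}+O(\varepsilon^3).$$
Taking first $\tau$ and then $\varepsilon$ small contradicts (9). This proves the claim.

The fibres of $O$ over $(t,x)$ therefore have zero second fundamental form. After shrinking $O$, we have $h=T\bar h$, with $\bar h$ affine and $T(t,x,p)$ invertible. Along feasible arcs, a multiplier $z$ for $h$ corresponds to $T^Tz$ for $\bar h$. By (10) and (4),
$$\Omega(\zeta)p+\omega(\zeta)\in\operatorname{range}A^T$$
for all $\zeta$ and all points of $O$. Along any $C^1$ arc in $O$, the vanishing of (4) is then a linear ordinary differential equation for $\zeta$, and it has nowhere zero solutions. This contradicts Lemma 1. □

**Lemma 3.** *If duality holds in $W$, then no extremal in $W$ has $Q$ negative definite on a two dimensional subspace of $C_c^\infty(a,b)$.*

*Proof.* Negativity on a fixed plane survives small changes of the initial data. By Lemma 2 we may thus assume $J'(u)v_1\ne0$ for some $v_1\in C_c^\infty(a,b)$. By (8), $G'(0)=\Delta'(0)=J'(u)$.

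Choose $v\ne0$ in the plane with $J'(u)v=0$. The implicit function theorem gives a curve $\varepsilon v+O(\varepsilon^2)v_1$ on which $G=0$. On this curve $\Delta=\frac12\varepsilon^2Q(v)+O(\varepsilon^3)<0$, contrary to (9). □

**Theorem 1 (Linearity in the Velocity).** *Assume (A). If duality holds in $W$, then $h_{pp}=0$ on $M$. Near each point of $M$ there is an affine constraint $\bar h$ with $h=\bar h+O(|\bar h|^3)$.*

*Proof.* Suppose that $(\zeta^Th)_{pp}(q)\ne0$ at a point $q\in M$ over $V_B$. Choose $\kappa$ so that $(q,\kappa\zeta)$ is nondegenerate and $(f+\kappa\zeta^Th)_{pp}(\nu,\nu)<0$ for some $\nu$. On a short piece of the resulting extremal, Poincaré's inequality makes $Q$ negative on all nonzero variations $\chi(t)\nu$. This contradicts Lemma 3. By density, $h_{pp}=0$ on all of $M$.

Thus $h_p$ is locally constant on each fibre of $M$, and the fibres are locally affine. Put $A=h_p$ and $c=-Ap$ on the fibre, and apply Taylor's formula in $p$. □

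We call $\bar h$ the *affine part* of $h$. The two constraints have the same derivatives up to order two on $M$. They therefore have the same feasible abnormal arcs, extremals and forms $Q$.

We say that *duality holds at all speeds* on an open set $V\subset R^{1+n}$ if, for every $\rho$, each point of $V$ has a neighbourhood $V'$ such that duality holds in $V'\times\{|p|<\rho\}$. In this connection we assume:

**(A′)** Condition (A) holds in $W=V\times R^n$, the eigenvalues of $f_{pp}$ lie between two positive constants, and each fibre of $M$ is nonempty and connected.

Under (A′) and duality at all speeds, Theorem 1 shows that each fibre, being closed and connected, is a whole affine subspace. So $\bar h$ is defined on all of $W$.

**Lemma 4.** *Let $(t_0,x_0)\in V_B$ and $q_0=(t_0,x_0,\pi(t_0,x_0))\in M$.*

*(i) If duality holds near $q_0$, then $\bar h$ satisfies (H$_1$) and (H$_2$) at $(t_0,x_0)$.*

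*(ii) If (A′) and duality at all speeds hold on $V\ni(t_0,x_0)$, then at this point $\Omega=0$, and $P(\zeta)=0$ for all $\zeta\in K_1$.*

*Proof.* Put $Nz=S_1z+\Omega(z)(\dot u-\pi)$. By (5), the extremals satisfy
$$\ddot u=d_1+\Theta_1Nz,\qquad\dot z=\Gamma z+d_2+\Theta_2Nz,\tag{11}$$
where $d_i,\Theta_i$ are smooth functions of $(t,u,\dot u)$. The matrix $\Theta_1$ is the inverse of the form $f_{pp}$ on $\ker A$, so it is bounded under (A′).

Let $\gamma$ be the integral curve of $\pi$ through $(t_0,x_0)$, and solve $\dot\zeta=\Gamma\zeta$ along it with $\zeta(t_0)=\zeta_0$. For $j=1$ or $2$ substitute
$$t=t_0+\tau s,\qquad u=\gamma(t)+\tau U(s),\qquad z=\kappa\tau^{-j}\zeta(t)+\tau^{-1}Z(s),$$
where $0\le s\le1$ and $U,U',Z$ vanish at $s=0$. Then (11) becomes
$$U''=\Theta_1(\kappa\tau^{1-j}N\zeta+NZ)+O(\tau),\qquad Z'=\kappa\tau^{2-j}\Theta_2N\zeta+O(\tau).$$

We use $j=2$ only when $S_1\zeta_0=0$ and $\Omega(\zeta_0)=0$, in which case $N\zeta$ vanishes at $\tau=0$. For both values of $j$, therefore, the system is smooth up to $\tau=0$. There $Z=0$ and
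$$U''=\kappa\Theta_1\{S_1\zeta_0+\Omega(\zeta_0)U'\}\qquad(j=1),$$
$$U''=\kappa\Theta_1\{sS_2\zeta_0+(\partial_US_1)\zeta_0+[s\Omega_1+(\partial_U\Omega)(\zeta_0)]U'\}\qquad(j=2).$$
Here $\Omega_1$ is the derivative of $\Omega(\zeta(t))$ along $\gamma$ at $t_0$.

For (i), take $\zeta_0\in K_j$. The limit solution is then $U=0$.

For (ii), take any $\zeta_0$ when $j=1$, and $\zeta_0\in K_1$ when $j=2$. The case $j=1$ will have shown that $\Omega\equiv0$ nearby. So both limit equations have linear growth, and their solutions exist on $[0,1]$.

In either part, for fixed $\kappa$ and small $\tau$, the extremal lies in a set where duality holds. Insert $v=\tau\psi(s)$ into (6). By (11), $\tau^2(\dot z-\Gamma z)\to0$, and also $\tau^2\Omega(z)\to0$. Hence $\tau^2\mathcal R\to0$: its first term disappears for $j=2$ because either $U=0$ or $\Omega\equiv0$. We obtain
$$\tau^{-1}Q(v)\longrightarrow\int_0^1f_{pp}(\psi',\psi')\,ds+\kappa Q_j(\psi,\psi),\tag{12}$$
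where
$$Q_1(\phi,\psi)=\int_0^1\phi^T\Omega(\zeta_0)\psi'\,ds,\qquad Q_2(\phi,\psi)=\int_0^1\phi^T\{s\Omega_1\psi'+P(\zeta_0)\psi\}\,ds.$$
These bilinear forms are symmetric, being limits of second variations. The coefficient $f_{pp}$ in (12) has a bound independent of $\kappa$.

If $\Omega(\zeta_0)\ne0$, then $Q_1$ is nonzero on every subinterval. If $P(\zeta_0)\ne0$, the same holds for $Q_2$, as is seen by taking $\psi$ constant on the support of $\phi$. In either event choose three disjointly supported functions with $Q_j(\psi,\psi)\ne0$. Two of the values have the same sign. For large $\kappa$ of the opposite sign, the limit in (12) is negative definite on the span of these two functions, contrary to Lemma 3. Applying this first with $j=1$ and then with $j=2$ proves both parts. □

## 4. FRITZ JOHN TYPE DUALITY

Conditions (H$_1$) and (H$_2$) involve only $K_1$ and $K_2$, but they control the whole sequence $K_j$. Let $\mathcal M_j$ be the module of linear forms in $\zeta$ generated by the components of $S_1\zeta,\dots,S_j\zeta$ over the smooth functions of $(t,x)$.

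**Lemma 5.** *Suppose that (H$_1$) and (H$_2$) hold near a regular point. Then, near that point,*
$$\mathcal M_{k+1}=\mathcal M_k,\qquad\partial_x\mathcal M_j\subset\mathcal M_{j+1}.$$
*The entries of $\Omega(\zeta)$ lie in $\mathcal M_1$, and those of $P(\zeta)$ and $(\partial_x\Gamma)\zeta$ lie in $\mathcal M_2$.*

*Proof.* The derivation $\mathcal D=\partial_t+\partial_\pi+(\Gamma\zeta)\cdot\partial_\zeta$ sends $S_j\zeta$ to $S_{j+1}\zeta$. By constancy of rank, $\mathcal M_j$ consists of all smooth linear forms vanishing on $K_j$, for $j\le k$. Hence the sequence $R^k\supset K_1\supset K_2\supset\cdots$ and the sequence of modules become stationary at the first repetition, or on reaching $K_j=0$. This gives $\mathcal M_{k+1}=\mathcal M_k$ and the assertions on $\Omega$ and $P$.

Multiply the definition of $P$ by $A$ and use $A\partial_vS_1=-(\partial_vA)S_1$. Since $AA^T$ is invertible, $(\partial_x\Gamma)\zeta$ has entries in $\mathcal M_2$, and then so does $(\partial_xS_1)\zeta$. For a linear form $\phi$,
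$$\partial_i\mathcal D\phi=\mathcal D\partial_i\phi+(\partial_i\pi)\cdot\partial_x\phi+((\partial_i\Gamma)\zeta)\cdot\partial_\zeta\phi.$$
If $\partial_x\phi$ has entries in $\mathcal M_{j+1}$, the right side lies in $\mathcal M_{j+2}$. Induction completes the proof. □

**Theorem 2 (Weak Duality).** *Assume (A), and let $q_0=(t_0,x_0,\pi(t_0,x_0))\in M$.*

*(i) If duality holds near $q_0$ and $(t_0,x_0)$ is regular for the affine part of $h$, then (H$_1$)–(H$_3$) hold near $(t_0,x_0)$.*

*(ii) Conversely, let $h$ be affine in $p$, let $(t_0,x_0)$ be regular, and let (H$_1$)–(H$_3$) hold near it. Then there are $c_0>0$ and a neighbourhood of $q_0$ in which every dual feasible point has $r>0$, and every feasible pair satisfies*
$$J(x)\ge J^*(u,w)+c_0\int_a^b|\dot x-\dot u|^2dt.\tag{13}$$

*Proof.* (i) Lemma 4 gives (H$_1$) and (H$_2$) on a dense subset of a neighbourhood. They extend by continuity, because the $K_j$ are vector bundles there.

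Suppose that $K_k\ne0$. Along any nearby feasible $C^1$ arc, solve $\dot\zeta=\Gamma\zeta$ with $0\ne\zeta(a)\in K_k$. By Lemma 5, the functions $S_j\zeta$, $j\le k$, satisfy a homogeneous linear system, so they vanish. Then (5) vanishes too. Thus all such arcs are abnormal, contrary to Lemma 1 applied over $V_B$.

(ii) Let the arcs lie in the ball of radius $\delta$ about $q_0$, and put $\tau=b-a\le2\delta$. All constants below are independent of $\delta$, $\tau$ and the feasible points.

We first bound the multipliers. Write
$$\lambda-rf_p(q_0)=A^T\zeta+Y_0,\qquad AY_0=0,$$
and put $Y_j=S_j(t,u)\zeta$ for $j\ge1$. These functions are continuous and piecewise $C^1$, and
$$|Y_0|+|z-\zeta|\le Cr\delta.$$
Since $Bw$ is bounded, (1) gives $\dot Y_0=E[\zeta^Th](u)+O(r)$. Also $A\dot Y_0=-(DA)Y_0=O(r)$. Now use (5), together with $\dot u-\pi=O(\delta)$ and $\Omega(\zeta)=O(|Y_1|)$. Multiplying by $A$ gives
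$$\dot\zeta-\Gamma\zeta=O(\delta|Y_1|+r).\tag{14}$$
By (5) for $j=0$, and by Lemma 5 for $j\ge1$, it follows that
$$\dot Y_j=Y_{j+1}+O\Big(\delta\sum_{i=1}^{j+1}|Y_i|+r\Big)\quad(0\le j\le k),\qquad|Y_{k+1}|\le C\sum_{i=1}^k|Y_i|.$$

Put $\tilde Y_j(s)=\tau^jY_j(a+\tau s)$ and $m=\max_{0\le j\le k}\|\tilde Y_j\|_\infty$. Then on $[0,1]$,
$$\tilde Y_j'=\tilde Y_{j+1}+O(\delta(m+r))\quad(j<k),\qquad\tilde Y_k'=O(\delta(m+r)).$$
Let $\Pi$ be the polynomial of degree at most $k$ with $\Pi^{(j)}(0)=\tilde Y_j(0)$. Successive integration gives $\tilde Y_j-\Pi^{(j)}=O(\delta(m+r))$. The bound on $Y_0$ gives $\|\Pi\|_\infty\le C\delta(m+r)$. All norms on these polynomials are equivalent, so $m\le C\delta(m+r)$. For small $\delta$ this means
$$m\le C\delta r.\tag{15}$$
If $r=0$, then (H$_3$) gives $z=\zeta=0$, contrary to (3). We may thus take $r=1$.

Next we carry this bound to the arcs $u_\theta=u+\theta v$, where $v=x-u$ and $0\le\theta\le1$. We have $|v|\le2\delta\tau$. By Lemma 5, the vector $\Xi=(\tau^jS_j(t,u_\theta)\zeta)_{1\le j\le k}$ satisfies $|\partial_\theta\Xi|\le C\delta|\Xi|$. Gronwall's inequality and (15) show that each fixed element of $\mathcal M_j$ is $O(\delta\tau^{-j})$ along $u_\theta$. In particular $\Omega(\zeta)=O(\delta/\tau)$, while $P(\zeta)$, $(\partial_x\Omega)(\zeta)$ and $(\partial_x\Gamma)\zeta$ are $O(\delta/\tau^2)$.

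Together with (14), this gives $\dot\zeta-\Gamma(t,u_\theta)\zeta=O(\delta/\tau^2)$, and hence $\mathcal R=O(\delta/\tau^2)$. Since $\|v\|_2\le\tau\|\dot v\|_2$, the second variation (6) at $u_\theta$ has absolute value at most $C\delta\|\dot v\|_2^2$.

Finally, let $L=f+x^TBw+z^Th$. The integrand $L-\zeta^Th$ has bounded second derivatives in $(x,p)$, and its Hessian in $p$ is $f_{pp}$. For small $\delta$ we therefore have
$$\frac{d^2}{d\theta^2}\int_a^bL(t,u_\theta,\dot u_\theta)\,dt\ge2c_0\|\dot v\|_2^2.$$
The first derivative vanishes at $\theta=0$, by (1). The value at $\theta=1$ is at most $J(x)$, by the generalized Schwarz inequality. The value at $\theta=0$ is at least $J^*(u,w)$, by (2). This proves (13). □

Part (ii) also covers active inequalities. If $g(q_0)=0$ and the combined constraint $(g,h)$ satisfies the hypotheses placed on $h$, the same proof applies, because $y^Tg\le0$ along $x$.

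**Corollary 1 (Strong and Strict Converse Duality).** *Restrict both problems to the neighbourhood in Theorem 2(ii). Suppose that a feasible $\bar x$ satisfies the Fritz John conditions (1), (3) and $\bar x^TBw=(\bar x^TB\bar x)^{1/2}$. Then $\bar x$ is the unique primal solution, the two optimal values agree, and every dual solution has $u=\bar x$.*

*Proof.* With its multipliers, $\bar x$ is dual feasible and $J^*(\bar x,w)=J(\bar x)$. Apply (13). □

**Corollary 2 (Number of Constraints).** *Fix $q_0$, and consider constraints with $h(q_0)=0$ and $\operatorname{rank}h_p(q_0)=k$. In each class below there is an open dense set of 2-jets at $q_0$ for which the stated conclusion holds for all data satisfying (A).*

*(i) For arbitrary $h$, duality fails in every neighbourhood of $q_0$.*

*(ii) For $h=A(t,x)\dot x+c(t,x)$, duality holds near $q_0$ if and only if $2k\le n$.*

*(iii) For $h=\dot\xi-\Phi(t,\xi,\eta)$, where $x=(\xi,\eta)\in R^k\times R^{n-k}$, duality holds near $q_0$ if and only if $3k\le2n$.*

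*Proof.* Part (i) follows from Theorem 1.

In (ii), the maps $\Omega$ and $S_1:R^k\to\ker A$ at the point can be varied independently, through $\partial_xA$ and $\partial_xc$. If $k\le n-k$, then generically $K_1=0$ nearby, and Theorem 2(ii) applies. If $k>n-k$, then generically $S_1$ is onto and $\Omega$ is nonzero on $K_1$. This persists at nearby points of $V_B$, where Lemma 4 excludes duality.

In (iii) we have $\Omega=0$, $S_1\zeta=-(0,\Phi_\eta^T\zeta)$ and $P(\zeta)=-(\zeta^T\Phi)_{xx}$. The derivative $\Phi_{\eta t}$ enters $S_2$ additively. Hence $P$ and $(S_1,S_2):R^k\to R^{2(n-k)}$ can be varied independently. If $k\le2(n-k)$, then generically $S_1$ has maximal rank and $K_2=0$, so Theorem 2(ii) applies. Otherwise, generically $(S_1,S_2)$ is onto and $P$ is nonzero on $K_2$, and Lemma 4 applies as before. □

We call a linear constraint *controllable* if its adjoint equation $E[\zeta^T\bar h]=0$, which does not depend on the arc, has no nonzero solution on any interval.

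**Theorem 3 (Duality at All Speeds).** *Assume (A′). If duality holds at all speeds on $V$, then near each point of an open dense subset of $V$ there are coordinates $X=X(t,x)$ in which*
$$\bar h=(\dot X_1,\dots,\dot X_k)^T-\Lambda(t)X-l(t),\tag{16}$$
*and this constraint is controllable. Conversely, duality holds at all speeds wherever $h$ itself has a controllable form (16).*

*Proof.* Work in $V\cap V_B$, near a point where $\dim K_1$ is locally constant. By Lemma 4(ii), $\Omega=0$. The Poincaré lemma gives $A=\varphi_x$, so $\bar h=D\varphi-\Phi$ with $\Phi=\varphi_t-c$. The definition of $S_1$ becomes
$$S_1\zeta+\varphi_x^T\Gamma\zeta=-\Phi_x^T\zeta.$$
Thus $\mu^T\varphi+\zeta^T\Phi$ has a critical point in $x$ exactly where $\zeta\in K_1$ and $\mu=\Gamma\zeta$. Differentiating the identity shows that its Hessian there is $-P(\zeta)$, which is zero by Lemma 4(ii).

The map $x\mapsto(\varphi,\Phi)$ has constant rank $\ell=2k-\dim K_1$. Choose coordinates $X$ whose first $k$ members are $\varphi$ and whose next $\ell-k$ members are components of $\Phi$. Every other component of $\Phi$ has the form $\chi(t,X_1,\dots,X_\ell)$. At any point, subtracting the linear part of $\chi$ produces a combination of $\varphi$ and $\Phi$ with a critical point. The Hessian at a critical point is invariant, so $\chi_{XX}=0$. This proves (16).

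A nonzero adjoint solution has no zeros, and it would make all feasible arcs over its interval abnormal. Lemma 1 excludes this.

For the converse, (1) expresses stationarity and is therefore invariant under changes of coordinates. Controllability excludes $r=0$. In the coordinates $X$, the Hessian of $L=f+x^TBw+z^Th$ does not involve $z$. On bounded sets of velocities it is bounded, and it is uniformly positive definite in $\dot X$. By Poincaré's inequality, $\int L\,dt$ is convex along segments joining arcs of bounded speed with common end points in a sufficiently small box in $(t,X)$. We conclude as in Theorem 2. □

**Examples.** Each example holds for every objective with $f_{pp}$ positive definite.

(a) The rolling disc has $h=(\dot x_1-\dot\phi\cos\theta,\ \dot x_2-\dot\phi\sin\theta)$. Here $\omega=0$, and $\Omega(\zeta)$ is the form $(\zeta_1\sin\theta-\zeta_2\cos\theta)\,d\theta\wedge d\phi$. Where $\dot\theta\ne0$, the space $K_1$ is spanned by $(\cos\theta,\sin\theta)$, and $K_2=0$. So duality holds near every turning motion. Since $\Omega\ne0$, it cannot hold at all speeds under (A′).

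(b) Let $h_i=\dot\xi_i-\eta^i$ for $i=1,\dots,k$, with $\eta$ scalar, and give $\pi$ a constant $\eta$-component $\nu\ne0$. With $\Pi(\eta)=\sum\zeta_i\eta^i$ we have $S_j\zeta=-\nu^{j-1}(0,\Pi^{(j)})$, and $P(\zeta)$ is a multiple of $\Pi''$. Conditions (H$_1$)–(H$_3$) hold. Thus special nonlinear constraints admit duality even for $k=n-1$.

(c) The constraint $h=(e^{x_3}(\dot x_1-x_2),\ \dot x_2-x_3)$ has the same feasible arcs and Fritz John points as a controllable linear one. Yet $K_1=\{\zeta_2=0\}$ and $\Omega(\zeta)_{31}=\zeta_1e^{x_3}$, so duality fails near every point of $M$. Local duality is therefore strictly stronger than local sufficiency of the Fritz John conditions.

## 5. PROBLEMS WITH NATURAL BOUNDARY VALUES

The obstructions above come from the fixed end points. Let (CEP$_N$) and (CED$_N$) be the problems obtained by deleting the end conditions and adding $\lambda(a)=\lambda(b)=0$ to the dual. We no longer assume (A).

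**Theorem 4 (Weak Duality).** *Suppose that at $q_0$ the Hessian of $f$ in $(x,p)$ is positive definite, $f_p=0$, and $g_p^Ty+h_p^Tz\ne0$ whenever $y\ge0$ and $(y,z)\ne0$. Then duality between (CEP$_N$) and (CED$_N$) holds near $q_0$.*

*Proof.* In the ball of radius $\delta$ we have $|y|+|z|\le C(|\lambda|+r\delta)$. By (1), $|D\lambda|\le C(r+|\lambda|)$. Since $\lambda(a)=0$, Gronwall's inequality gives $|y|+|z|\le Cr\delta$.

Hence $r>0$, and for small $\delta$ the integrand $r(f+x^TBw)+y^Tg+z^Th$ is convex in $(x,p)$. The first variation of its integral vanishes at $u$ in all directions. The Schwarz inequality, the primal constraints and (2) now give $J(x)\ge J^*(u,w)$. □

## 6. NONLINEAR PROGRAMMING PROBLEMS

The static pair, studied by Husain and Srivastav [15], is as follows.

**(CEP$_1$):** Minimize $f(x)$ subject to $g(x)\le0$ and $h(x)=0$.

**(CED$_1$):** Maximize $f(u)$ subject to
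$$rf_x+g_x^Ty+h_x^Tz=0,\quad y^Tg\ge0,\quad z^Th\ge0,\quad(r,y)\ge0,\quad(r,y,z)\ne0.$$

Suppose that $g_x^Ty+h_x^Tz\ne0$ at $x_0$ whenever $y\ge0$ and $(y,z)\ne0$, and take $f=|x-x_0|^2$. Within distance $\delta$ of $x_0$, the dual equation gives $|y|+|z|\le Cr\delta$. So $r>0$, the Lagrangian is convex there, and weak duality holds locally.

Thus every such static system of constraints admits local duality for some strictly convex objective. The restrictions in Theorems 1 and 2, and the thresholds $n/2$ and $2n/3$, have no static counterpart.

## REFERENCES

[1] Weir, T., & Mond, B. (1986). Sufficient Fritz John optimality conditions and duality for nonlinear programming problems. *Opsearch, 23*(3), 129–141.

[2] Mond, B., & Hanson, M. A. (1967). Duality for variational problems. *J. Math. Anal. Appl., 18*, 355–364.

[3] Chandra, S., Craven, B. D., & Husain, I. (1985). A class of nondifferentiable continuous programming problems. *J. Math. Anal. Appl., 107*, 122–131.

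[4] Husain, I., Ahmed, A., & Shah, A. R. (2013). Fritz John type duality in nondifferentiable continuous programming with equality and inequality constraints. *Studies in Mathematical Sciences, 7*(1), 1–14.

[5] Martin, D. H. (1985). The essence of invexity. *J. Optim. Theory Appl., 47*, 65–76.

[6] Arana-Jiménez, M., Hernández-Jiménez, B., Ruiz-Garzón, G., & Rufián-Lizana, A. (2009). FJ-invex control problem. *Appl. Math. Lett., 22*, 1887–1891.

[7] Polyak, B. T. (2001). Convexity of nonlinear image of a small ball with applications to optimization. *Set-Valued Anal., 9*, 159–168.

[8] Gusev, M. I., & Osipov, I. O. (2020). Asymptotic behavior of reachable sets on small time intervals. *Proc. Steklov Inst. Math., 309*, S52–S64.

[9] Agrachev, A. A., & Sachkov, Yu. L. (2004). *Control theory from the geometric viewpoint.* Springer.

[10] Jóźwikowski, M., & Respondek, W. (2016). *Why are normal sub-Riemannian extremals locally minimizing?* arXiv:1610.09738.

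[11] Goh, B. S. (1966). Necessary conditions for singular extremals involving multiple control variables. *SIAM J. Control, 4*, 716–731.

[12] Silverman, L. M., & Meadows, H. E. (1967). Controllability and observability in time-variable linear systems. *SIAM J. Control, 5*, 64–73.

[13] Agrachev, A., Barilari, D., & Rizzi, L. (2018). Curvature: A variational approach. *Mem. Amer. Math. Soc., 256*. arXiv:1306.5318.

[14] Jakubczyk, B., & Respondek, W. (1980). On linearization of control systems. *Bull. Acad. Polon. Sci. Sér. Sci. Math., 28*, 517–522.

[15] Husain, I., & Srivastav, S. K. (2012). Fritz John duality in the presence of equality and inequality constraints. *Applied Mathematics, 3*, 1023–1028.
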